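\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{df}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\par\noindent PROOF.\ }{\hfill$\Box$\par\medskip}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ttt}{\mathbf{t}}
\newcommand{\fff}{\mathbf{f}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\ground}{\mathit{ground}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ol}{\overline}
\newcommand{\pr}[1]{\mathit{#1}}

\begin{document}

\title{Complete Versions of Hybrid Programs:\\
Guessing in the Limit and Mind Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid programs of Drabent and Ma\l uszy\'nski combine normal rules, under
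the well-founded semantics, with an external first-order theory. Their
goal-driven operational semantics is complete for safe Datalog rules, but not
in the presence of function symbols. We determine when this can be repaired by
rewriting the rules. A \emph{complete version} of a program is an equivalent
safe program, possibly infinite, from which the unchanged operational semantics
derives every true ground literal of the original vocabulary, over every
external theory.

We prove that a complete version exists if and only if the truth value of each
ground atom, whenever defined, can be guessed in the limit from the truth values
of the constraints. For total programs (those without undefined atoms) we find
the exact cost: derivation trees of rank $\alpha$ suffice for some complete
version if and only if $1+\alpha$ mind changes suffice for guessing, starting
from ``false''. Under mild effectiveness assumptions, a finite total program with
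a complete version has a finite one with a single negative rule literal. Among
finite stratified programs with one negative literal, every recursive ordinal
occurs as the least possible rank, and some have no complete version.
\end{abstract}

\section{Introduction}

This paper studies how far a programmer can compensate for the incompleteness of
a reasoning procedure. The setting is the framework of hybrid rules of Drabent
and Ma\l uszy\'nski \cite{DM09}. A hybrid rule is a normal clause that may test a
formula, called a constraint, of an external theory such as an ontology. Each
model of the theory turns the rules into a normal program. A literal holds if it
is true in the well-founded models of all these programs.

Queries are answered by derivation trees, which refer to subsidiary trees for
negative literals. The depth of this nesting is an ordinal, the rank. A
subsidiary tree reports its result as a single constraint, and this allows an
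existing reasoner for the theory to be reused. It also causes incompleteness.
The method is proved complete in \cite{DM09} for safe programs over a finite
Herbrand universe, and is noted to be incomplete in general.

We ask whether this incompleteness is due to \emph{the way a program is written}
or to \emph{what it means}. So we keep the operational semantics fixed, and look
for equivalent safe rules on which it is complete for ground literals. The
external theory is maintained independently of the rules, hence the new rules
should work for every external theory. We call them a complete version of the
program.

The answer involves a notion from inductive inference. Imagine an observer who is
told, one by one, the truth values of the ground constraints in some model. After
each of them the observer guesses whether an atom is true. Our results are the
following.
\begin{itemize}
\item A program has a (possibly infinite) complete version iff, for each ground
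atom, some observer eventually settles on the right guess whenever the atom is
true or false (Theorem \ref{th:limit}).

\item For a total program, in particular a stratified one, ranks count mind
changes. A complete version of rank $\alpha$ exists iff observers starting from
``false'' need at most $1+\alpha$ mind changes. This holds for every countable
ordinal $\alpha$ (Theorem \ref{th:rank}).

\item If a finite total program has any complete version, then it has a finite
one whose only negative rule literal occurs in the rule for winning a game. Here
we assume finitely many function symbols and a recursively enumerable background
theory (Theorem \ref{th:finite}).
\end{itemize}
For instance, ``the lowest bid is odd'' and ``the highest bid is odd'' are
expressed by almost identical stratified programs with one negative literal. The
first has a complete version of rank $\omega$, and none of finite rank. The second
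has no complete version at all.

Section \ref{sec:prel} recalls hybrid programs and presents this example. Section
\ref{sec:versions} defines complete versions and guessing. The two
characterizations are proved in Section \ref{sec:reasoning}, and finite programs
are treated in Section \ref{sec:finite}. Related work and conclusions follow. Two
technical proofs are placed in the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Hybrid programs and the well-founded semantics}

All alphabets are countable. The set $\F$ of function symbols contains a constant
and a symbol of positive arity, so natural numbers can be coded by ground terms.
Rule predicates are distinct from the predicates of the external language. The
\textbf{constraints} are a set of formulae of that language. It contains
\textbf{true} and the equalities, and is closed under $\land,\lor,\neg,\exists$
and substitution.

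We fix a consistent \textbf{background theory} $\T_0$ containing Clark's equality
theory CET. The reader may take $\T_0=\mathrm{CET}$. An \textbf{external theory}
is any consistent set $\T\supseteq\T_0$ of sentences of the external language.

A \textbf{program} is a countable set of rules $H\gets C,L_1,\ldots,L_n$, where
$H$ is a rule atom, $C$ a constraint and the $L_i$ are rule literals. A constraint
$C$ \textbf{binds} a variable $z$ to a term $t$ if the theory under consideration
entails $C\to z=t$. A rule is \textbf{safe} if, over $\T_0$, its constraint binds
each free variable of the rule to a ground term or to a variable of a positive
body literal. A program is safe if all its rules are. Rules without free
variables are safe.

Let $\ground(P)$ be the set of ground instances of the rules of $P$. For a model
$M$ of $\T_0$, the normal program $P/M$ consists of those instances whose
constraint is true in $M$, with the constraint deleted. Its well-founded model
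\cite{GRS91} is denoted $\WF(P/M)$. For a ground literal $L$ we write
$(P,\T)\models_{\rm wf}L$ if $L\in\WF(P/M)$ for all models $M$ of $\T$.

It is convenient to unfold positive literals, as in \cite{DK89}. The
\textbf{supports} of ground atoms are defined inductively. If
$A\gets C,A_1,\ldots,A_k,\neg B_1,\ldots,\neg B_l$ is in $\ground(P)$ and
$(E_i,N_i)$ is a support of $A_i$ for each $i$, then
\[
(C\land E_1\land\dots\land E_k,\ \ N_1\cup\dots\cup N_k\cup\{B_1,\ldots,B_l\})
\]
is a support of $A$. So a support records the constraints and the negative leaves
of a finite proof tree. There are countably many supports. The model $\WF(P/M)$ is
the least fixed point of the monotone operator $\Psi$ of \cite[Section 2.1]{DM09},
which in these terms reads:
\begin{itemize}
\item $A\in\Psi(I)$ iff some support $(E,N)$ of $A$ with $M\models E$ has
$\neg B\in I$ for all $B\in N$;
\item $\neg A\in\Psi(I)$ iff every support $(E,N)$ of $A$ with $M\models E$ has
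$B\in I$ for some $B\in N$.
\end{itemize}

\subsection{The operational semantics}

We recall the trees of \cite[Section 4.2]{DM09}. A \textbf{goal} consists of a
constraint and a sequence of rule literals. By $C|_G$ we mean $C$ with its free
variables existentially quantified, except for those free in $G$. Satisfiability
and implication are understood modulo $\T$.

\begin{df}\label{df:trees}
Let $\alpha$ be a countable ordinal. A \textbf{t-tree} or \textbf{tu-tree} of rank
$\alpha$ for $G$, w.r.t.\ $(P,\T)$, is a tree of goals with root $G$. A node without
rule literals is a \emph{successful} leaf. In any other node, with constraint $C$,
some rule literal is selected.
\begin{enumerate}
\item Suppose $p(\ol t)$ is selected. For each rule for $p$ take a variant
$p(\ol u)\gets C',\ol L$ with variables new to the branch. If
$\ol t{=}\ol u,C,C'$ is satisfiable, there is a child with this constraint and with
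$p(\ol t)$ replaced by $\ol L$.

\item Suppose $\neg A$ is selected. There is at most one child, and $\neg A$ is
deleted in it.
\begin{itemize}
\item In a t-tree the node is a leaf, or the child has a satisfiable constraint
$C',C$, where $C'$ is a negative answer of a tu-tree for $C,A$ of rank $<\alpha$.
\item In a tu-tree either the child has constraint $C$, or an answer $C''$ of a
t-tree for $C,A$ of rank $<\alpha$ is chosen. In the latter case the child has
constraint $\neg C'',C$ if this is satisfiable, and otherwise the node is a leaf.
\end{itemize}
\end{enumerate}
An \textbf{answer} of a t-tree is $(C_1\lor\dots\lor C_n)|_G$, for any successful
leaves $C_1,\ldots,C_n$ ($n\ge0$). A \emph{cross-section} of a tu-tree is a set of
nodes meeting every successful branch. Let $C_1,C_2,\ldots$ be its constraints. If
there are finitely many, $\bigwedge_i\neg(C_i|_G)$ is a \textbf{negative answer}.
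Otherwise a negative answer is any constraint that implies each $\neg(C_i|_G)$ and
whose free variables are free in $G$.
\end{df}

A ground atom $A$ is \textbf{derivable} from $(P,\T)$ with rank $\alpha$ if some
t-tree of rank $\alpha$ for $A$ has an answer entailed by $\T$. Derivability of
$\neg A$ is defined likewise, with tu-trees for $A$ and negative answers.

\subsection{Auctions: an introductory example}

\begin{example}\label{ex:auction}
Let $\T_0=\mathrm{CET}$. The constraint $\pr{offer}(Y,N)$ says that participant $Y$
offers the amount $N$. Consider the rules
\[
\begin{array}{l}
\pr{bid}(N)\gets \pr{offer}(Y,N),\ \pr{nat}(Y),\ \pr{nat}(N)\\
\pr{beaten}(N)\gets \pr{bid}(N'),\ \pr{better}(N',N)\\
\pr{ok}\gets \pr{bid}(N),\ \pr{good}(N),\ \neg\pr{beaten}(N)
\end{array}
\]
together with safe definite rules for $\pr{nat}$, $\pr{better}$ and $\pr{good}$. The
atom $\pr{ok}$ says that a best bid exists and is good. Let the good numbers be the
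odd ones. We obtain the \emph{lowest bid program} when $\pr{better}$ is $<$, and the
\emph{highest bid program} when it is $>$.

In any single model both programs are evaluated in two steps of $\Psi$. They differ
for an observer who learns of the offers one at a time. The lowest bid seen so far
changes finitely often, and after the first bid the number of further changes is
bounded. The highest bid seen so far may change forever.
\end{example}

\section{Complete versions of programs}\label{sec:versions}

\subsection{Definition}

A \textbf{$P$-atom} is a ground rule atom whose predicate occurs in $P$; similarly
for $P$-literals. A program $P$ is \textbf{total} if no $P$-atom is undefined in
$\WF(P/M)$, for any model $M$ of $\T_0$. Stratified programs are total.

\begin{df}\label{df:version}
A safe program $Q$ is a \textbf{complete version} of a program $P$ if
\begin{enumerate}
\item for every model $M$ of $\T_0$, each $P$-atom has the same truth value in
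$\WF(Q/M)$ as in $\WF(P/M)$, and
\item for every external theory $\T$, each $P$-literal $L$ with
$(Q,\T)\models_{\rm wf}L$ is derivable from $(Q,\T)$.
\end{enumerate}
It is a complete version \textbf{of rank $\alpha$} if rank $\alpha$ always suffices
in condition 2.
\end{df}

The program $Q$ may use auxiliary predicates, new constraints and recursion through
negation. We require $Q$ to be safe because otherwise the trees can be unsound
\cite[Section 4.3]{DM09}. The program $P$ need not be safe.

\subsection{Guessing in the limit}

Enumerate the rules of $\ground(P)$ and let $D_0,D_1,\ldots$ be their constraints,
padded with \textbf{true} if the list is finite. The \textbf{data} of a model is the
sequence $y\in2^\omega$ of the truth values of the $D_n$. We write $y|n$ for its
initial segment of length $n$. For a finite bit string $\sigma$, the constraint
$C_\sigma$ says that the data begin with $\sigma$.

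\begin{df}
A \textbf{guesser} for a $P$-atom $A$ is a function $g\colon2^{<\omega}\to\{\ttt,\fff\}$
such that, whenever $M\models\T_0$ has data $y$ and $A$ is true or false in
$\WF(P/M)$, the value $g(y|n)$ is this truth value for all large $n$.

It has \textbf{$\gamma$ mind changes} if $g(\varepsilon)=\fff$ and there is an
ordinal-valued \emph{counter} $o$ on strings with $o(\varepsilon)=\gamma$ that never
increases when a string is extended, and decreases whenever the guess changes.
\end{df}

For finite $\gamma$ this allows at most $\gamma$ changes of the guess. Guessers need
not be computable. These notions come from \cite{Gol65,Put65,Wad83,FS93}.

We shall use them in topological form. The \textbf{type} of a model is the set of
closed constraints true in it. The types of the models of $\T_0$ form a compact
metrizable space $\X$, the Stone space. Its clopen sets are the sets
$[C]=\{x\mid C\in x\}$, and they form a base. The types of the models of an external
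theory $\T$ form a nonempty compact set $K_\T\subseteq\X$. Every nonempty compact set
$K$ arises in this way, from $\T_0\cup\{C\mid K\subseteq[C]\}$.

The program $P/M$ depends only on the type $x$ of $M$, so we write $P/x$. Put
\[
S_A=\{x\mid A\in\WF(P/x)\},\qquad F_A=\{x\mid\neg A\in\WF(P/x)\}.
\]
For a pair $S,F$ of disjoint sets define two decreasing sequences of closed sets,
\[
S^\gamma=\cl\Bigl(S\cap\bigcap_{\delta<\gamma}F^\delta\Bigr),\qquad
F^\gamma=\cl\Bigl(F\cap\bigcap_{\delta<\gamma}S^\delta\Bigr).
\]
In particular $S^0=\cl S$ and $F^0=\cl F$. The next lemma adapts known facts
\cite{Wad83,Ale14} to our setting. Its proof is in the Appendix.

\begin{lemma}\label{lem:guess}
Let $A$ be a $P$-atom, $S=S_A$ and $F=F_A$.
\begin{enumerate}
\item $A$ has a guesser iff there are $G_\delta$ sets $H\supseteq S$ and
$H'\supseteq F$ with $H\cap F=H'\cap S=\emptyset$.
\item $A$ has a guesser with $\gamma$ mind changes iff $S^\gamma=\emptyset$.
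\end{enumerate}
Both statements also hold with types replaced by data sequences.
\end{lemma}

\section{Reasoning over all external theories}\label{sec:reasoning}

We first describe derivability in terms of open sets of types. From this
description we extract guessers from any complete version. Then we turn guessers
into programs.

\subsection{Trees and open sets}

Fix a safe program $Q$. For a compact $K\subseteq\X$ and a ground literal $L$, define
relatively open sets $O^\alpha_K(L)\subseteq K$ by
\begin{align}
O^\alpha_K(A)&=\bigcup_{(E,N)}\Bigl(K\cap[E]\cap\bigcap_{B\in N}O^{<\alpha}_K(\neg B)\Bigr),
\label{eq:pos}\\
O^\alpha_K(\neg A)&=\operatorname{int}_K\bigcap_{(E,N)}
\Bigl((K\setminus[E])\cup\bigcup_{B\in N}O^{<\alpha}_K(B)\Bigr).\label{eq:neg}
\end{align}
Here $(E,N)$ ranges over the supports of $A$ in $Q$, and
$O^{<\alpha}_K=\bigcup_{\beta<\alpha}O^\beta_K$. The sets increase with $\alpha$. Since
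$K$ has a countable base and there are countably many literals, they all stabilize at
some countable stage. The limits $O_K(L)$ satisfy (\ref{eq:pos}) and (\ref{eq:neg})
without superscripts.

\begin{lemma}[Derivability]\label{lem:trees}
A ground literal $L$ is derivable from $(Q,\T)$ with rank $\alpha$ iff
$O^\alpha_{K}(L)=K$ for $K=K_\T$.
\end{lemma}

The proof, given in the Appendix, matches branches of trees with supports. The
interior in (\ref{eq:neg}) appears because a negative answer is a single constraint.

For an arbitrary set $S\subseteq\X$ write $S\Vdash^\alpha L$ if $O^\alpha_K(L)=K$ for
every compact $K\subseteq S$. Write $S\Vdash L$ if $O_K(L)=K$ for every such $K$; here
the rank may depend on $K$. By Lemma \ref{lem:trees}, in the presence of condition 1
of Def.\ \ref{df:version}, condition 2 says that
\[
S_A\Vdash A\quad\text{and}\quad F_A\Vdash\neg A\qquad\text{for every $P$-atom }A,
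\]
and likewise with $\Vdash^\alpha$ for rank $\alpha$.

Call a set $\Lambda$ of ground literals \textbf{self-supporting} at $x$ if
\begin{itemize}
\item each atom $A\in\Lambda$ has a support $(E,N)$ with $x\in[E]$ and
$\neg B\in\Lambda$ for all $B\in N$, and
\item if $\neg A\in\Lambda$, then each support $(E,N)$ of $A$ with $x\in[E]$ has
$N\cap\Lambda\ne\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:basic}\mbox{}
\begin{enumerate}
\item If $K'\subseteq K$ are compact, then $O^\alpha_K(L)\cap K'\subseteq O^\alpha_{K'}(L)$.
Equality holds if $K'$ is open in $K$.
\item $\{x\}\Vdash L$ iff $L\in\WF(Q/x)$.
\item If $\Lambda$ is self-supporting at $x$, no member of $\Lambda$ is false in
$\WF(Q/x)$.
\end{enumerate}
\end{lemma}

\begin{pf}
Part 1 follows by induction from
$K'\cap\operatorname{int}_KZ\subseteq\operatorname{int}_{K'}(Z\cap K')$, which is an
equality for open $K'$. For $K=\{x\}$ the interior has no effect, so (\ref{eq:pos}) and
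(\ref{eq:neg}) iterate $\Psi$. This gives part 2. For part 3, suppose a member of
$\Lambda$ becomes false at some stage of this iteration. By the definitions of $\Psi$
and of self-support, some member of $\Lambda$ is false at an earlier stage. So there
is no first such stage.
\end{pf}

\subsection{Necessary conditions}

Different theories may derive a literal by entirely different trees. The next lemma
shows that, near a given type, the first step can be chosen independently of the
theory. Otherwise the counterexamples to all possible choices could be merged into
one theory.

\begin{lemma}[Uniform step]\label{lem:step}
Let $x\in S\subseteq\X$ and let $\alpha$ be countable.
\begin{enumerate}
\item If $S\Vdash^\alpha A$, then there are a support $(E,N)$ of $A$ and a clopen $W$
with $x\in W\subseteq[E]$ such that, for each $B\in N$, we have
$S\cap W\Vdash^\beta\neg B$ for some $\beta<\alpha$.
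\item If $S\Vdash^\alpha\neg A$ and $(E,N)$ is a support of $A$ with $x\in[E]$, then
$S\cap W\Vdash^\beta B$ for some $B\in N$, some $\beta<\alpha$ and some clopen $W\ni x$.
\end{enumerate}
Both statements also hold with all ranks erased.
\end{lemma}

\begin{pf}
In part 1, a \emph{choice} is a support $(E,N)$ of $A$ with $x\in[E]$, together with
ordinals $\beta_B<\alpha$ for $B\in N$. A compact set $K$ \emph{satisfies} it if
$K\Vdash^{\beta_B}\neg B$ for all $B\in N$. In part 2, a choice is a pair $B\in N$,
$\beta<\alpha$, and $K$ satisfies it if $K\Vdash^\beta B$. In the unranked versions omit
the ordinals. In all cases there are countably many choices, and satisfaction passes
to compact subsets. By (\ref{eq:pos}), (\ref{eq:neg}) and Lemma \ref{lem:basic}.1,
\begin{itemize}
\item[$(*)$] for each compact $K$ with $x\in K\subseteq S$ there is a clopen $W\ni x$ such
that $K\cap W$ satisfies some choice.
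\end{itemize}
List the choices as $c_0,c_1,\ldots$, each infinitely often. Let
$W_0\supseteq W_1\supseteq\cdots$ be a clopen neighbourhood base at $x$. Suppose that for
every $n$ some compact $K_n\subseteq S\cap W_n$ fails to satisfy $c_n$. The set
$K=\{x\}\cup\bigcup_nK_n$ is a compact subset of $S$. Take $W$ and a choice $c$ from
$(*)$, and $n$ with $c_n=c$ and $W_n\subseteq W$. Then $K_n\subseteq K\cap W$ satisfies
$c_n$, a contradiction.

So for some $n$ all compact subsets of $S\cap W_n$ satisfy $c_n$. The set $W_n\cap[E]$ is
as required.
\end{pf}

\begin{lemma}[Separation]\label{lem:sep}
If $S\Vdash L_0$, there is a $G_\delta$ set $H\supseteq S$ such that $L_0$ is not false
in $\WF(Q/x)$ for any $x\in H$.
\end{lemma}

\begin{pf}
For every $x\in\X$ let
\[
\Lambda_x=\{\,L\mid S\cap W\Vdash L\text{ for some clopen }W\ni x\,\}.
\]
Then $L_0\in\Lambda_x$. Let $H$ be the set of those $x$ at which $\Lambda_x$ is
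self-supporting. For each $L$ the set $\{x\mid L\in\Lambda_x\}$ is open. Hence $H$ is
defined by countably many conditions ``if $x\in U$ then $x\in V$'' with $U,V$ open, and
so it is $G_\delta$. Lemma \ref{lem:step}, applied to the sets $S\cap W$, gives
$S\subseteq H$. Lemma \ref{lem:basic}.3 gives the rest.
\end{pf}

We now take ranks into account. A tree of limit rank may use subsidiary trees of
unbounded smaller ranks. To keep the bound exact, we measure t-trees at even ordinals
and tu-trees at odd ones. (Zero and limit ordinals are even.)

\begin{lemma}[Rank bound]\label{lem:rank}
Let $S,F\subseteq\X$ be disjoint and $W$ clopen, with $S\cap W\Vdash A$ and
$F\cap W\Vdash\neg A$. Let $\alpha$ be countable, and assume that either
\begin{itemize}
\item $\alpha$ is even and $S\cap W\Vdash^\alpha A$, or
\item $\alpha$ is odd and $F\cap W\Vdash^\alpha\neg A$.
\end{itemize}
Then $W\cap S^{1+\alpha}=\emptyset$.
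\end{lemma}

\begin{pf}
We use induction on $\alpha$, for all $S,F,W,A$ at once. As $W$ is open, it suffices to
find for each $x\in S\cap W$ some $\delta<1+\alpha$ with $x\notin F^\delta$.

By Lemma \ref{lem:step}.1 there are a support $(E,N)$ of $A$ and a clopen $W'$ with
$x\in W'\subseteq W\cap[E]$ such that $S\cap W'\Vdash\neg B$ for all $B\in N$. If $\alpha$
is even, we obtain these relations with ranks below $\alpha$.

If $\alpha=0$ then $N=\emptyset$. By Lemma \ref{lem:step}.2, $F\cap W'=\emptyset$, and so
$x\notin F^0$.

Let $\alpha>0$. If $\alpha$ is odd, let $\beta$ be its predecessor. If $\alpha$ is even,
choose an odd $\beta<\alpha$ with $S\cap W'\Vdash^\beta\neg B$ for all $B\in N$. This is
possible because $N$ is finite.

Take any $x'\in F\cap W'$. Lemma \ref{lem:step}.2 gives $B\in N$ and a clopen $W''$ with
$x'\in W''\subseteq W'$ and $F\cap W''\Vdash B$. If $\alpha$ is odd, we obtain this with
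rank $\beta$. In both cases the inductive assumption applies to $\beta$, $B$ and $W''$,
with $S$ and $F$ interchanged. Hence $x'\notin F^{1+\beta}$.

Thus the open set $W'$ misses $F\cap F^{1+\beta}$. That set is dense in $F^{1+\beta}$, so
$x\notin F^{1+\beta}$.
\end{pf}

\subsection{Game programs}

A \textbf{game} consists of countably many positions, \emph{moves} $u\xrightarrow{D}v$
and \emph{exits} $u\xrightarrow{D}\bullet$. The \emph{guards} $D$ are closed constraints.
Suppose that a game with an initial position $u_A$ is given for each $P$-atom $A$. Make
the games disjoint and code their positions by ground terms. The \textbf{game program}
uses a new predicate $w$ and consists of the rules
\[
w(u)\gets D,\neg w(v)\qquad\qquad w(u)\gets D\qquad\qquad A\gets w(u_A)
\]
for the moves, the exits and the $P$-atoms, respectively. It is safe. The supports of
$w(u)$ are the pairs $(D,\{w(v)\})$ and $(D,\emptyset)$ given by the moves and exits from
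$u$. Up to equivalence, $A$ has the same supports as $w(u_A)$.

In the game we need first, the players take turns extending certificates, and a player
who cannot continue loses. A \textbf{scheme} $\Delta$ assigns a closed constraint to each
nonempty finite sequence of natural numbers. A \emph{path} $\rho\in\omega^\omega$
determines the closed set $[\Delta,\rho]=\bigcap_{n\ge1}[\Delta(\rho|n)]$. The
\textbf{kernel} of $\Delta$ is the union of these sets. We say that $\Delta$
\textbf{certifies} $K$ if $K\subseteq[\Delta,\rho]$ for a single path $\rho$.

The \textbf{race} of two schemes $\Delta_0,\Delta_1$ has positions $(i,s_0,s_1)$, where
$i\in\{0,1\}$ is the player to move and $s_0,s_1$ are finite sequences. Player $i$ appends
any number $n$ to $s_i$, with guard $\Delta_i(s_in)$, and passes the turn. There are no
exits. The initial position is $u_0=(0,\varepsilon,\varepsilon)$. Let $L_i(u)$ be $w(u)$ if
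player $i$ is to move at $u$, and $\neg w(u)$ otherwise.

\begin{lemma}[Race]\label{lem:race}
Let $Q$ be a game program containing this race, and $i\in\{0,1\}$.
\begin{enumerate}
\item If $x$ is in the kernel of $\Delta_i$, then $L_i(u_0)$ is not false in $\WF(Q/x)$.
\item If a compact set $K$ is certified by $\Delta_i$ and is disjoint from the kernel of
$\Delta_{1-i}$, then $K\Vdash L_i(u_0)$.
\end{enumerate}
\end{lemma}

\begin{pf}
1. Let $x\in[\Delta_i,\rho]$. The literals $L_i(u)$, for the positions $u$ in which $s_i$ is
an initial segment of $\rho$, form a self-supporting set at $x$. Apply Lemma
\ref{lem:basic}.3.

2. Let $K\subseteq[\Delta_i,\rho]$. For a position $u$, let $W_u$ be the set of points of $K$
that satisfy $\Delta_{1-i}(s)$ for all nonempty initial segments $s$ of $s_{1-i}$. It is
clopen in $K$. Call $u$ \emph{bad} if $s_i$ is an initial segment of $\rho$ and
$W_u\not\subseteq O_K(L_i(u))$. We show that each bad position has a bad successor.

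Suppose player $i$ is to move at $u$. Let $v$ be reached by following $\rho$. The guard holds
throughout $K$, so $O_K(\neg w(v))\subseteq O_K(w(u))$ by (\ref{eq:pos}). As $W_v=W_u$, the
position $v$ is bad.

Suppose the opponent is to move. The set $W_u$ is open in $K$ and is not contained in
$O_K(\neg w(u))$. So it is not contained in the intersection in (\ref{eq:neg}). Hence there
are $x\in W_u$ and a move $u\xrightarrow{D}v$ with $x\in[D]$ and $x\notin O_K(w(v))$. As
$W_v=W_u\cap[D]$, the position $v$ is bad.

If $u_0$ were bad, we would obtain an infinite play of bad positions. Along it the sets $W_u$
are nonempty, compact and decreasing. A point in their intersection lies in $K$ and in the
kernel of $\Delta_{1-i}$, a contradiction. So $O_K(L_i(u_0))=K$.
\end{pf}

\subsection{Characterization theorems}

\begin{theorem}[Existence]\label{th:limit}
A program $P$ has a complete version iff every $P$-atom has a guesser. In that case it has a
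complete version which is a game program.
\end{theorem}

\begin{pf}
Let $Q$ be a complete version. Apply Lemma \ref{lem:sep} to $S_A\Vdash A$ and to
$F_A\Vdash\neg A$. As $Q$ and $P$ agree on $A$, we obtain the two sets required in Lemma
\ref{lem:guess}.1.

Conversely, let $g$ be a guesser for $A$. We construct a scheme $\Delta_0$ such that
\begin{equation}\label{eq:scheme}
\text{$\Delta_0$ has kernel $\X\setminus F_A$ and certifies each compact subset of $S_A$.}
\end{equation}
It is made of two parts.

For $y\in2^\omega$ let $P/y$ be the normal program of the ground rules selected by $y$. The atom
$A$ is not false in $\WF(P/y)$ iff some interpretation $I$ satisfies $\Psi(I)\subseteq I$ and
$\neg A\notin I$. This condition on $y$ is $\Sigma^1_1$ relative to $P$. By the normal form for
such conditions \cite{Mos80}, it can be written as $\exists\rho\,\forall n{\ge}1\,R_A(y|n,\rho|n)$.
Thus
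\[
\Delta'(s)=\bigvee\{\,C_\sigma\mid |\sigma|=|s|,\ R_A(\sigma,s)\,\}
\]
is a scheme with kernel $\X\setminus F_A$.

Next, put
\[
E(n,m)=\bigvee\{\,C_\sigma\mid n\le|\sigma|\le m,\ g(\sigma)=\ttt\,\},\qquad
\Delta''(m_0\ldots m_n)=E(n,m_n).
\]
The kernel of $\Delta''$ is the set of types on whose data $g$ guesses $\ttt$ infinitely often.
It contains $S_A$ and misses $F_A$. Let $K\subseteq S_A$ be compact. For each $n$, the increasing
open sets $[E(n,m)]$ cover $K$, so one of them contains $K$. Hence $\Delta''$ certifies $K$.

In $\Delta_0$ let the first number of a path select $\Delta'$ or $\Delta''$, with guard
\textbf{true}, and let the remaining numbers follow the selected scheme. Then (\ref{eq:scheme})
holds. In the same way construct $\Delta_1$, with kernel $\X\setminus S_A$, certifying each compact
subset of $F_A$. Take their race as the game for $A$, and let $Q$ be the game program.

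Lemma \ref{lem:race}.2 gives $S_A\Vdash A$ and $F_A\Vdash\neg A$. In particular, by Lemma
\ref{lem:basic}.2, $A$ is true in $\WF(Q/x)$ for $x\in S_A$ and false for $x\in F_A$. Any other $x$
lies in both kernels, so there $A$ is undefined by Lemma \ref{lem:race}.1. Thus $Q$ is a complete
version of $P$.
\end{pf}

\begin{theorem}[Ranks and mind changes]\label{th:rank}
Let $P$ be total and $\alpha$ a countable ordinal. Then $P$ has a complete version of rank $\alpha$
iff every $P$-atom has a guesser with $1+\alpha$ mind changes.
\end{theorem}

\begin{pf}
Given such a version, apply Lemma \ref{lem:rank} to $S_A$, $F_A$ and $W=\X$, and then Lemma
\ref{lem:guess}.2.

Conversely, let $g$ be a guesser for $A$ with counter $o$, where $o(\varepsilon)=1+\alpha$. The
positions of the game for $A$ are the strings $\sigma$ with $o(\sigma)>0$, and the initial position is
$\varepsilon$. Write $o(\sigma)=1+r(\sigma)$. For each extension $\tau$ of $\sigma$ with
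$g(\tau)\ne g(\sigma)$, include the move $\sigma\xrightarrow{C_\tau}\tau$ if $o(\tau)>0$, and the exit
$\sigma\xrightarrow{C_\tau}\bullet$ if $o(\tau)=0$. Every move decreases $r$.

For any string $\sigma$, split $[C_\sigma]$ into $\pr{Right}(\sigma)$, where the value of $A$ in
$\WF(P/x)$ is $g(\sigma)$, and its complement $\pr{Wrong}(\sigma)$. By totality, for $\sigma,\tau$ as
above,
\[
\pr{Wrong}(\sigma)\cap[C_\tau]=\pr{Right}(\tau),\qquad
\pr{Right}(\sigma)\cap[C_\tau]=\pr{Wrong}(\tau).
\]
If $o(\tau)=0$ the guess cannot change again, so $\pr{Wrong}(\tau)=\emptyset$. We prove by induction on
$r(\sigma)$ that
\[
\pr{Wrong}(\sigma)\Vdash^{r(\sigma)}w(\sigma),\qquad
\pr{Right}(\sigma)\Vdash^{r(\sigma)}\neg w(\sigma).
\]
Let $K\subseteq\pr{Wrong}(\sigma)$ be compact and $x\in K$. The guess is corrected at some initial segment
$\tau$ of the data of $x$ that extends $\sigma$. If $\tau$ gives an exit, then $x\in O^0_K(w(\sigma))$.
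Otherwise $x\in O^{r(\tau)}_K(\neg w(\tau))$, by the inductive assumption for $K\cap[C_\tau]$ and Lemma
\ref{lem:basic}.1. In both cases $x\in O^{r(\sigma)}_K(w(\sigma))$.

Let $K\subseteq\pr{Right}(\sigma)$ be compact. For an exit, $K\cap[C_\tau]$ is empty. For a move, it is
contained in $O_K^{r(\tau)}(w(\tau))$, again by induction and Lemma \ref{lem:basic}.1. So the intersection
in (\ref{eq:neg}) is all of $K$.

For $\sigma=\varepsilon$ we obtain $S_A\Vdash^\alpha A$ and $F_A\Vdash^\alpha\neg A$. By Lemma
\ref{lem:basic}.2 and totality, the game program agrees with $P$ on $A$.
\end{pf}

\begin{example}[Highest bid]\label{ex:high}
In the highest bid program $\pr{ok}$ has no guesser. Suppose $g$ is one. Finitely many data mention
finitely many participants. So they can be continued with exactly one further offer, higher than all
previous ones and of either parity. Continue with an odd offer until $g$ says $\ttt$, then with an even
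one until $g$ says $\fff$, and so on, each time including the new offer in the data. The limit is the
data of a Herbrand model of CET. In it the bids are unbounded, so $\pr{ok}$ is false, but $g$ does not
converge. By Theorem \ref{th:limit}, this program has no complete version, finite or infinite.
\end{example}

\begin{example}[Lowest bid]\label{ex:low}
Let $\alpha$ be a recursive ordinal and $\gamma=1+\alpha$. In Ex.\ \ref{ex:auction} let $\pr{better}$ be a
recursive well-order of type $\gamma$ on a recursive set of numbers. Identify these numbers with the
ordinals below $\gamma$. Let the good ones be those whose parity differs from that of $\gamma$; bids
outside the ordered set then play no role. Parity can be assumed decidable, since each limit ordinal
$\lambda$ equals $2\cdot\lambda$. So the program can be taken finite. For $\alpha=\omega$ we can take the
lowest bid program.

The atom $\pr{ok}$ has a guesser with $\gamma$ mind changes. Its counter is the best bid seen so far, or
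$\gamma$ if there is none, and it says $\ttt$ when that bid is good. The other atoms are defined without
negation and need at most one mind change.

No smaller bound works. Let $B_\beta\neq\emptyset$ be the set of data sequences with best bid
$\beta<\gamma$. A participant not yet mentioned can always make a better offer, so
$B_\beta\subseteq\cl B_\delta$ for $\delta<\beta$. Let $S,F$ be the sets of data for which $\pr{ok}$ is true
and false. We claim that $B_\beta\subseteq S^\beta$ if $\beta$ is good, and $B_\beta\subseteq F^\beta$
otherwise. Suppose $\beta$ is good and $\delta<\beta$. Choose $\delta'\in\{\delta,\delta+1\}$ of parity
opposite to $\beta$. Then $\delta'<\beta$, and by induction
$B_\beta\subseteq\cl B_{\delta'}\subseteq F^{\delta'}\subseteq F^\delta$. Hence $B_\beta\subseteq S^\beta$. The
other case is symmetric. For each $\beta<\gamma$, one of $\beta,\beta+1$ is a good ordinal below $\gamma$. So
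$S^\beta\ne\emptyset$.

By Lemma \ref{lem:guess} and Theorem \ref{th:rank}, the least rank of a complete version is exactly $\alpha$.
\end{example}

Definition \ref{df:version} concerns literals. A conjunctive query can be given a name by a new rule before
the program is rewritten. Demanding completeness for all conjunctive goals at once would leave little to
characterize. Indeed, let $Q$ be safe, and suppose that a tu-tree for the goal $A,\neg A$ over $\T_0$ has a
negative answer entailed by $\T_0$. After adding a rule $q\gets A,\neg A$ with $q$ new, we have
$\X\Vdash\neg q$. If $A$ is true at $x$, it has a support $(E,N)$ with $x\in[E]$ and all members of $N$ false
at $x$. Applying (\ref{eq:neg}) to the support $(E,N\cup\{A\})$ of $q$ gives $x\in O_\X(A)$, by Lemma
\ref{lem:basic}. So $A$ is true exactly on an open set, and such a set is definable by rules $A\gets D$ alone.

\section{Finite programs}\label{sec:finite}

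The game programs above are infinite, and they depend on guessers that need not be computable. We now show
that for finite total programs a finite version exists nevertheless. In this section $\F$ and $P$ are finite,
the syntax is effectively given, and $\ground(P)$ is computably enumerated. We use three known results.
\begin{itemize}
\item[(A)] Every recursively enumerable (r.e.)\ relation on ground terms is defined by a finite definite
program with auxiliary predicates and no new function symbols \cite{AN78}.
\item[(K)] Every $\Sigma^1_1$ relation between a number $a$ and a sequence $h$ has the form
$\exists v\in\omega^\omega\,\forall n{\ge}1\ R(a,h|n,v|n)$ with $R$ decidable (Kleene; see \cite{Mos80}).
\item[(L)] A $\Delta^1_1$ subset of $\omega\times2^\omega$ that is $G_\delta$ is $\Pi^0_2$ relative to some
hyperarithmetical oracle (Louveau \cite{Lou80}).
\end{itemize}

Call a game program \emph{effective} if its moves and exits form r.e.\ sets, its guards are given as Boolean
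combinations of the $D_n$, and the map $A\mapsto u_A$ is computable.

\begin{lemma}\label{lem:sim}
For each effective game program there is a finite safe program, with one negative rule literal, that has the
same sets $O^\alpha_K(L)$ for all $P$-literals $L$.
\end{lemma}

\begin{pf}
Code the guards, in negation normal form, by ground terms. Take the rules
\[
\begin{array}{l}
w(U)\gets\pr{move}(U,Z,V),\ \pr{holds}(Z),\ \neg w(V)\\
w(U)\gets\pr{exit}(U,Z),\ \pr{holds}(Z)\\
p(\ol X)\gets\pr{start}_p(\ol X,U),\ w(U)\\[.5ex]
\pr{holds}(Z)\gets\pr{top}(Z)\\
\pr{holds}(Z)\gets\pr{and}(Z,Z_1,Z_2),\ \pr{holds}(Z_1),\ \pr{holds}(Z_2)\\
\pr{holds}(Z)\gets\pr{disjunct}(Z,Z_1),\ \pr{holds}(Z_1)\\
\pr{holds}(Z)\gets C,\ \pr{inst}_C(Z,\ol X).
\end{array}
\]
Here $p$ ranges over the rule predicates of $P$, and $C$ over the constraints of the rules of $P$ and their
negations. In the last rule $\ol X$ are the free variables of $C$, and $\pr{inst}_C(z,\ol t)$ means that $z$
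codes $C\{\ol X/\ol t\}$. The predicates $\pr{top}$, $\pr{and}$ and $\pr{disjunct}$ recognize \textbf{true} and
decompose conjunctions and disjunctions. The predicates $\pr{move}$, $\pr{exit}$ and $\pr{start}_p$ describe
the games.

All these relations are r.e.; define them by (A). Make their rules safe by adding an atom $\pr{term}(X)$ for
each variable $X$, where $\pr{term}(f(X_1,\ldots,X_n))\gets\pr{term}(X_1),\ldots,\pr{term}(X_n)$ for $f\in\F$.

If $z$ codes $D$, the supports of $\pr{holds}(z)$ are pairs $(E_j,\emptyset)$ with $\bigcup_j[E_j]=[D]$. So each
support $(D,N)$ in the game program is replaced by supports $(E_j,N)$ with this union. This does not affect
(\ref{eq:pos}) and (\ref{eq:neg}).
\end{pf}

\begin{theorem}[Finite versions]\label{th:finite}
Let $\F$ and $P$ be finite. In each of the following cases $P$ has a finite complete version with one negative
rule literal.
\begin{enumerate}
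\item The $P$-atoms have guessers that are computable uniformly in the atom.
\item $P$ is total, $\T_0$ is r.e., and $P$ has some complete version.
\end{enumerate}
In case 1 the version can be taken of rank $\alpha$ if $P$ is total, the guessers have $1+\alpha$ mind changes,
and it is uniformly decidable whether their counters are zero.
\end{theorem}

\begin{pf}
By Lemmas \ref{lem:sim} and \ref{lem:basic}.2, it suffices to find an effective game program that is a complete
version. By (K), the schemes $\Delta'$ in the proof of Theorem \ref{th:limit} can be taken computable, uniformly
in $A$. In case 1 the schemes $\Delta''$ are computable too. Under the assumptions of the last sentence of the
theorem, the game program in the proof of Theorem \ref{th:rank} is effective.

In case 2 we need a computable replacement for $\Delta''$. Let $\Y\subseteq2^\omega$ be the set of data of the
models of $\T_0$. It is $\Pi^0_1$, since $y\in\Y$ iff each $C_{y|n}$ is consistent with $\T_0$. The sets
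\[
\begin{aligned}
S^*&=\{(A,y)\mid y\in\Y,\ A\in\WF(P/y)\},\\
F^*&=\{(A,y)\mid y\in\Y,\ \neg A\in\WF(P/y)\}
\end{aligned}
\]
are $\Pi^1_1$. By totality they partition a $\Pi^0_1$ set, so they are $\Delta^1_1$. By Theorem \ref{th:limit}
each $P$-atom has a guesser. The section of $S^*$ at $A$ consists of the $y\in\Y$ on which that guesser says
$\ttt$ infinitely often. So every section of $S^*$ is $G_\delta$, and hence so is $S^*$.

By (L) there is a hyperarithmetical relation $R^*$ such that $(A,y)\in S^*$ iff
$\forall n\,\exists m\ R^*(A,n,y|m)$. Put
\[
E_A(n,m)=\bigvee\{\,C_\sigma\mid|\sigma|\le m,\ R^*(A,n,\sigma)\,\}.
\]
Then $S_A=\bigcap_n\bigcup_m[E_A(n,m)]$, and the unions are increasing. Call $h\in\omega^\omega$ \emph{admissible}
for $A$ if for each $n$ there is an $m$ such that $h(n)$ codes $E_A(n,m)$. Admissibility is $\Sigma^1_1$ in $(A,h)$.
Let $R$ be the decidable relation given for it by (K).

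Read a path as a pair of sequences $(h,v)$. Assign to its initial segment of length $n$ the constraint coded by
$h(n-1)$, provided that $R(A,h|n,v|n)$ holds and $h(n-1)$ codes a Boolean combination of the $D_j$. Otherwise assign
\textbf{false}. This scheme is computable uniformly in $A$.

If the closed set of a path $(h,v)$ is nonempty, then $h$ is admissible, and so that set is contained in $S_A$. Thus
the kernel misses $F_A$. If $K\subseteq S_A$ is compact, choose for each $n$ some $E_A(n,m)$ that holds throughout $K$.
This gives an admissible $h$, which together with a witness $v$ certifies $K$. These are the only two properties of
$\Delta''$ used in Theorem \ref{th:limit}. Treating $F^*$ in the same way completes the proof.
\end{pf}

The guessers of Ex.\ \ref{ex:low} are computable and have a decidable zero test. (For the atoms other than
$\pr{ok}$, search for a proof from the data seen so far.) So the least rank $\alpha$ found there is attained by a
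finite program.

\section{Related Work}

Drabent and Ma\l uszy\'nski \cite{DM09} prove completeness for safe programs and goals over a finite Herbrand
universe. Their trees come from the constructive negation of \cite{Dra93,Dra95}. There the constraints are
equality formulae, and completeness is obtained by allowing a node with a negative literal infinitely many children.
For programs without constraints, SLS-resolution is complete for non-floundering queries \cite{Prz89,Ros92}. Our
proof of Lemma \ref{lem:trees} selects positive literals first, as Ross does. The obstacles studied here come from
theories with many types, and do not arise for a single normal program (Lemma \ref{lem:basic}.2).

For hybrid MKNF knowledge bases, a goal-driven procedure for DL-safe rules is given in \cite{AKS13}, and a fixed
point semantics with function symbols in \cite{AZRL22}. That semantics differs from the one used here, as the rules
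are not evaluated separately in each model of the ontology. We are not aware of earlier work, in either framework,
that characterizes the programs having an equivalent on which a fixed procedure is complete.

A question of the same kind is studied by Reps, Loginov and Sagiv \cite{RLS02}. They rewrite a propositional formula
so that its three-valued evaluation agrees with evaluation over all completions of the input. In that finite setting
a rewriting always exists. Flum, Kubierschky and Lud\"ascher \cite{FKL97} show that games give a normal form for
well-founded Datalog. Our game programs must in addition make both truth and falsity derivable over every theory. The
connection between well-founded models and $\Pi^1_1$ definability is known; see \cite{Sch95}.

Decision in the limit goes back to Gold and Putnam \cite{Gol65,Put65}, and ordinal mind change counters to Freivalds
and Smith \cite{FS93}. Wadge \cite{Wad83} characterized the guessable sets as the $\boldsymbol\Delta^0_2$ sets, and by
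Hausdorff's remainders, of which our $S^\gamma$ is a variant. Alexander \cite{Ale14} relates ordinal mind changes to
remainders and to the difference hierarchy. Lemma \ref{lem:guess} belongs to this line of work. What we add is the
correspondence with derivation trees and their ranks.

Two of our arguments have topological ancestors. Lemmas \ref{lem:step} and \ref{lem:sep} are in the spirit of
Christensen's theorem, by which a separable metrizable space whose compact subsets form an analytic family is Polish
\cite{Chr74}. Merging counterexamples into one compact set is a familiar device in that area. The chase of bad
positions in Lemma \ref{lem:race} resembles the verification of bar induction in sheaf models \cite{FH79}.

\section{Conclusions}

We determined when rewriting the rules can make the operational semantics of hybrid programs complete for ground
literals over all external theories. The main contributions are:
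\begin{itemize}
\item A criterion for arbitrary programs. A complete version, possibly infinite, exists exactly when the defined
truth values can be guessed in the limit. A stratified program with one negative literal can fail this criterion.
\item An exact measure for total programs. Rank $\alpha$ corresponds to $1+\alpha$ mind changes. So the nesting of
negation needed to derive a property can be much deeper than that needed to express it.
\item A finite normal form. If a finite total program has a complete version, it has a finite one with one negative
rule literal, provided that $\F$ is finite and $\T_0$ is r.e.
\end{itemize}
As in \cite{DM09}, completeness means that suitable trees exist; it does not provide an algorithm for finding them.
The negative results range over all external theories, and we have not examined smaller classes, such as finite
ontologies. For finite programs with undefined atoms we have only a sufficient condition for the existence of a
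finite complete version.

\appendix
\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:guess}.}
We first work in the compact space $\Y$ of data sequences, with $S,F\subseteq\Y$. Let $[\sigma]$ be the set of members
of $\Y$ that extend $\sigma$.

1. Given a guesser, let $H$ (respectively $H'$) be the set of sequences on which it says $\ttt$ (respectively $\fff$)
infinitely often. Conversely, let $H=\bigcap_nU_n$ and $H'=\bigcap_nU'_n$ with $U_n,U'_n$ open. Let $a(\sigma)$ be the
largest $n\le|\sigma|$ such that $[\sigma]\subseteq U_i$ for all $i<n$, and define $a'(\sigma)$ from the $U'_i$ likewise.
Along a member of $S$, $a$ tends to infinity and $a'$ is bounded. Along a member of $F$ the opposite holds. So we guess
$\ttt$ iff $a(\sigma)>a'(\sigma)$.

2. Call a pair $(\fff,\delta)$ \emph{valid} at $\sigma$ if $[\sigma]\cap S^\delta=\emptyset$, and $(\ttt,\delta)$ valid at
$\sigma$ if $[\sigma]\cap F^\delta=\emptyset$.

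Given a guesser with a counter, $(g(\sigma),o(\sigma))$ is valid at $\sigma$, by induction on $o(\sigma)$. Suppose for
instance that $g(\sigma)=\fff$ and $y\in[\sigma]\cap S$. Some longer initial segment $\tau$ of $y$ has $g(\tau)=\ttt$. Then
$o(\tau)<o(\sigma)$ and $y\notin F^{o(\tau)}$. So the open set $[\sigma]$ misses $S\cap\bigcap_{\delta<o(\sigma)}F^\delta$, and
hence its closure. For $\sigma=\varepsilon$ we get $S^\gamma=\emptyset$.

Conversely, let $S^\gamma=\emptyset$. Start with the valid pair $(\fff,\gamma)$. After each new bit, switch to a valid pair
with the opposite guess and a smaller ordinal if there is one, and otherwise keep the current pair. Along any $y$ the pair
stabilizes. Suppose $y\in S$ and the final pair is $(\fff,\delta)$. Then $y\notin S^\delta$, so $y\notin F^\beta$ for some
$\beta<\delta$. As $F^\beta$ is closed, $(\ttt,\beta)$ is valid at all long initial segments of $y$. So another switch occurs,
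a contradiction. The case $y\in F$ is symmetric.

It remains to pass from $\Y$ to $\X$. The map $\pi\colon\X\to\Y$ from types to data is a continuous surjection of compact
spaces, with $S_A=\pi^{-1}S$ and $F_A=\pi^{-1}F$. If a $G_\delta$ set $H\subseteq\Y$ contains $S$ and misses $F$, then
$\pi^{-1}H$ is a $G_\delta$ set containing $S_A$ and missing $F_A$. In the other direction replace $H\subseteq\X$ by
$\Y\setminus\pi(\X\setminus H)$, which is $G_\delta$ because $\X\setminus H$ is $\sigma$-compact. Finally, $\pi$ commutes with
closures and with decreasing intersections of closed sets, and $\pi(S_A\cap Z)=S\cap\pi Z$ for all $Z$; likewise for $F_A$.
By induction $\pi(S_A^\gamma)=S^\gamma$ and $\pi(F_A^\gamma)=F^\gamma$. \hfill$\Box$

\paragraph{Proof of Derivability Lemma \ref{lem:trees}.}
Fix $\T$. Put $K=K_\T$ and omit the subscript $K$. All trees below have a root of the form $G=C_0,A$, where the atom $A$
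need not be ground. A substitution \emph{grounds} $G$ if it maps the free variables of $G$, and no others, to ground terms.

\medskip\noindent\emph{Branches and supports.}
Let $\nu$ be a node without positive literals. It is not the root, so its constraint $C_\nu$ is satisfiable. We claim that
$C_\nu$ binds to ground terms all free variables of the selected atoms and of the rule variants on the branch to $\nu$.

Argue backwards along the branch. Consider a step that resolves $p(\ol t)$ with a variant $p(\ol u)\gets C',\ol L$. The
positive literals of $\ol L$ are selected later, so their variables are bound to ground terms. By safeness, so are all free
variables of the variant. Hence $C_\nu$ equates $\ol t$ with a tuple of ground terms. By CET and satisfiability, it binds the
variables of $\ol t$ to ground terms. This proves the claim. Notice also that steps with a negative literal selected
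introduce no free variables.

Let $\theta$ ground $G$, and let $M\models\T$ satisfy $(C_\nu|_G)\theta$. By the claim, $\theta$ extends to a ground
substitution $\theta'$ for the whole branch with $M\models C_\nu\theta'$. By CET, each equation $\ol t\theta'=\ol u\theta'$ on
the branch is an identity. So the instantiated rules form a proof tree of $A\theta$. Its support $(E,N)$ satisfies
$M\models E$, and $N$ consists of the atoms $B\theta'$ for the negative literals $\neg B$ on the branch.

\medskip\noindent\emph{From trees to open sets.}
We prove by induction on $\alpha$ that, for every $\theta$ grounding $G$:
\begin{itemize}
\item[(a)] if $C$ is an answer of a t-tree of rank $\alpha$ for $G$, then $K\cap[C\theta]\subseteq O^\alpha(A\theta)$;
\item[(b)] if $C$ is a negative answer of a tu-tree of rank $\alpha$ for $G$, then
$K\cap[C\theta]\cap[C_0\theta]\subseteq O^\alpha(\neg A\theta)$.
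\end{itemize}
Let $x$ belong to the left-hand side, and let $M\models\T$ have type $x$.

(a) Some successful leaf $\nu$ has $M\models(C_\nu|_G)\theta$. Take $\theta'$ and $(E,N)$ as above. Each negative literal
$\neg B$ of the branch was selected in a node with some constraint $C_1$, and removed using a negative answer $C'$ for $C_1,B$
of lower rank. Both $C_1$ and $C'$ are conjuncts of $C_\nu$. By (b), $x\in O^{<\alpha}(\neg B\theta')$. Hence
$x\in O^\alpha(A\theta)$.

(b) The left-hand side is open in $K$, so it suffices to show that $x$ lies in the intersection in (\ref{eq:neg}). Suppose
not. Then $A\theta$ has a support $(E,N)$ with $M\models E$ and $x\notin O^{<\alpha}(B)$ for all $B\in N$.

Follow its proof tree down the tu-tree. We maintain a node and an extension $\theta'$ of $\theta$ under which the constraint of
the node is true in $M$ and its literals are the pending literals of the proof tree. If an atom is selected, use the rule and
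the instance prescribed by the proof tree. The new constraint is satisfied in $M$, so the child exists. Suppose $\neg B$ is
selected and an answer $C''$ of lower rank is used. As $B\theta'\in N$, (a) gives $M\models\neg C''\theta'$. So the child exists
and the invariant is preserved. If no answer is used, this is immediate.

The proof tree is finite, so we reach a successful leaf. The branch meets the cross-section in a node with some constraint
$C_i$, and $M\models(C_i|_G)\theta$. This contradicts $M\models C\theta$.

\medskip\noindent\emph{From open sets to trees.}
Say that a goal is \emph{anchored} by $\eta$ if its constraint is satisfiable and binds each free variable $z$ of the goal to
the ground term $z\eta$. Let $G=C_0,A$ be anchored by $\eta$, and let $W\subseteq K\cap[C_0\eta]$ be clopen in $K$. We prove by
induction on $\alpha$:
\begin{itemize}
\item[(c)] if $W\subseteq O^\alpha(A\eta)$, some t-tree of rank $\alpha$ for $G$ has an answer $C$ with $W\subseteq[C\eta]$;
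\item[(d)] if $W\subseteq O^\alpha(\neg A\eta)$, some tu-tree of rank $\alpha$ for $G$ has a negative answer $C$ with
$W\subseteq[C\eta]$.
\end{itemize}
In both cases select atoms as long as possible. Call a node \emph{residual} if it is the first on its branch without positive
literals. A residual node $\nu$ has the form $C_\nu,\neg B_1,\ldots,\neg B_m$. By the claim above it is anchored by an extension
$\eta_\nu$ of $\eta$, and so are its descendants. Below $\nu$ the tree is a chain. The chains below distinct residual nodes can be
chosen independently.

(c) Each $x\in W$ belongs to the term of (\ref{eq:pos}) for some support. Following its proof tree, as in (b), leads to a
residual node $\nu$ such that $x$ lies in the relatively open set
\[
R_\nu=K\cap[C_\nu\eta_\nu]\cap\bigcap_iO^{<\alpha}(\neg B_i\eta_\nu).
\]
As $W$ is compact and has a clopen base, it is a union of finitely many nonempty clopen pieces $W_\nu\subseteq R_\nu$, for distinct
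nodes $\nu$. By compactness again, for each $i$ we have $W_\nu\subseteq O^\beta(\neg B_i\eta_\nu)$ for some $\beta<\alpha$.

Below each of these nodes remove the literals $\neg B_i$ in turn, using the negative answers that (d) provides for $W_\nu$. Under
$\eta_\nu$ all the constraints obtained hold on $W_\nu$, so they are satisfiable, and we reach a successful leaf. Leave the other
residual nodes as leaves. The finitely many successful leaves so constructed give the required answer.

(d) Let $\nu$ be a residual node. Its branch, instantiated by $\eta_\nu$, gives a support
$(E,\{B_1\eta_\nu,\ldots,B_m\eta_\nu\})$ of $A\eta$ with $K\cap[C_\nu\eta_\nu]\subseteq[E]$. By (\ref{eq:neg}), the open sets
$O^{<\alpha}(B_i\eta_\nu)$ cover the compact set $W\cap[C_\nu\eta_\nu]$. Split that set into clopen pieces $W_1,\ldots,W_m$, where each
nonempty $W_i$ is contained in $O^\beta(B_i\eta_\nu)$ for some $\beta<\alpha$.

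Select $\neg B_1,\ldots,\neg B_m$ in turn. If $W_i$ is empty, keep the current constraint $C^*$. Otherwise use the answer that (c)
provides for the goal $C^*,B_i$ and the set $W_i\cap[C^*\eta_\nu]$. Then either the node is a leaf, or the new constraint under
$\eta_\nu$ is false throughout $W_i$. So if the chain ends in a successful leaf $C'$, then $W\cap[C'\eta_\nu]=\emptyset$.

Write $W=K\cap[D]$ with $D$ a closed constraint. Since $C'$ is anchored by $\eta_\nu$, a model of $\T$ that satisfies $C'$ under any
valuation satisfies $C'\eta_\nu$. Hence $D$ implies $\neg(C'|_G)$ for every successful leaf $C'$. Take these leaves as the
cross-section. If they have infinitely many constraints, $D$ is a negative answer. Otherwise the conjunction of the $\neg(C'|_G)$ is a
negative answer, and $D$ implies it. This proves (d).

\medskip
For a ground atom $A$, the lemma follows from (a)--(d) with $C_0=\mathbf{true}$ and $W=K$. \hfill$\Box$

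\begin{thebibliography}{AZRL22}

\bibitem[AKS13]{AKS13} J.~J. Alferes, M.~Knorr, T.~Swift. Query-driven procedures for hybrid MKNF knowledge bases.
\emph{ACM Trans. Comput. Logic} 14(2), 2013.

\bibitem[Ale14]{Ale14} S.~Alexander. Guessing, mind-changing, and the second ambiguous class. arXiv:1401.1894, 2014.

\bibitem[AN78]{AN78} H.~Andr\'eka, I.~N\'emeti. The generalised completeness of Horn predicate-logic as a programming
language. \emph{Acta Cybernetica} 4, 1978.

\bibitem[AZRL22]{AZRL22} M.~Alberti, R.~Zese, F.~Riguzzi, E.~Lamma. An iterative fixpoint semantics for MKNF hybrid
knowledge bases with function symbols. arXiv:2208.03092, 2022.

\bibitem[Chr74]{Chr74} J.~P.~R. Christensen. \emph{Topology and Borel Structure}. North-Holland, 1974.

\bibitem[DK89]{DK89} P.~M. Dung, K.~Kanchanasut. A fixpoint approach to declarative semantics of logic programs.
In \emph{Proc. North American Conference on Logic Programming}, 1989.

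\bibitem[DM09]{DM09} W.~Drabent, J.~Ma\l uszy\'nski. Hybrid rules with well-founded semantics. arXiv:0906.3815, 2009.

\bibitem[Dra93]{Dra93} W.~Drabent. SLS-resolution without floundering. In \emph{Proc. LPNMR}, 1993.

\bibitem[Dra95]{Dra95} W.~Drabent. What is failure? An approach to constructive negation. \emph{Acta Informatica} 32, 1995.

\bibitem[FH79]{FH79} M.~P. Fourman, J.~M.~E. Hyland. Sheaf models for analysis. In \emph{Applications of Sheaves},
Lecture Notes in Mathematics 753, Springer, 1979.

\bibitem[FKL97]{FKL97} J.~Flum, M.~Kubierschky, B.~Lud\"ascher. Total and partial well-founded Datalog coincide.
In \emph{Proc. ICDT}, 1997.

\bibitem[FS93]{FS93} R.~Freivalds, C.~H. Smith. On the role of procrastination in machine learning.
\emph{Information and Computation} 107, 1993.

\bibitem[Gol65]{Gol65} E.~M. Gold. Limiting recursion. \emph{J. Symbolic Logic} 30, 1965.

\bibitem[GRS91]{GRS91} A.~Van Gelder, K.~A. Ross, J.~S. Schlipf. The well-founded semantics for general logic programs.
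\emph{J. ACM} 38, 1991.

\bibitem[Lou80]{Lou80} A.~Louveau. A separation theorem for $\Sigma^1_1$ sets. \emph{Trans. Amer. Math. Soc.} 260, 1980.

\bibitem[Mos80]{Mos80} Y.~N. Moschovakis. \emph{Descriptive Set Theory}. North-Holland, 1980.

\bibitem[Prz89]{Prz89} T.~C. Przymusinski. On the declarative and procedural semantics of logic programs.
\emph{J. Automated Reasoning} 5, 1989.

\bibitem[Put65]{Put65} H.~Putnam. Trial and error predicates and the solution to a problem of Mostowski.
\emph{J. Symbolic Logic} 30, 1965.

\bibitem[RLS02]{RLS02} T.~Reps, A.~Loginov, M.~Sagiv. Semantic minimization of 3-valued propositional formulae.
In \emph{Proc. LICS}, 2002.

\bibitem[Ros92]{Ros92} K.~A. Ross. A procedural semantics for well-founded negation in logic programs.
\emph{J. Logic Programming} 13, 1992.

\bibitem[Sch95]{Sch95} J.~S. Schlipf. The expressive powers of the logic programming semantics.
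\emph{J. Comput. System Sci.} 51, 1995.

\bibitem[Wad83]{Wad83} W.~W. Wadge. \emph{Reducibility and Determinateness on the Baire Space}. PhD thesis,
University of California, Berkeley, 1983.

\end{thebibliography}

\end{document}
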